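# THE LEAST VALUE OF A SEQUENTIAL DENSITY ESTIMATOR WITH RECTANGULAR WINDOWS: A QUANTITATIVE FORM OF SHEPP'S COVERING THEOREM

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** With rectangular windows and uniform sampling on the circle, the sequential density estimator is proportional to the number of times a point is covered in Dvoretzky's random covering. For every sequence of widths that decreases to zero and satisfies Shepp's covering condition, the least covering number is shown to be almost surely asymptotic to the solution of a deterministic recursion. It equals $\log\log\log n/\log 2+O(1)$ for the widths $1/n$, and $\log^* n+O(1)$ for the widths $1/n-1/(n\log n)$. The general result is carried over, with an explicit error term, to Lipschitz densities on compact intervals where they are positive.

## 1. Introduction

Extending work of Yamato (1972) and Deheuvels (1974), Prakasa Rao (1979) studied the recursive density estimator

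$$f_n(x)=\frac1{\gamma_n}\sum_{j=1}^n h_j\,\delta_{h_j}(x-X_j),\qquad \gamma_n=\sum_{j=1}^n h_j. \tag{1.1}$$

He allowed any widths $h_n\downarrow0$ with $\gamma_n\to\infty$, and examined the extreme values of a Gaussian process with the covariance structure of $f_n$. Take $h_n=1/n$ and a density equal to 1 on an interval. If his formula (3.28) could be applied to the estimator itself, the least value of $f_n$ on that interval would tend to 1. For the rectangular family $\delta_t=t^{-1}\chi_{[0,t]}$ it tends to 0. We determine the behaviour of the least value for this family over the whole range of widths.

In this case $\gamma_nf_n(x)$ counts the intervals $[X_j,X_j+h_j]$, $j\le n$, which contain $x$. For uniform sampling on the circle, Dvoretzky (1956) asked when every point is covered infinitely often. Shepp (1972) proved that this happens almost surely if and only if

$$\sum_{n=1}^\infty n^{-2}e^{\gamma_n}=\infty. \tag{1.2}$$

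Covering criteria have recently been given for general measures by Anttila and Myllyoja (2026), and for balls in higher dimensions by Zhou (2026).

The further question of how often the points are covered is attributed to Carleson. The closest earlier work is that of Fan and Kahane (1993), Fan (2002) and Barral and Fan (2005), who compare the covering numbers with $\gamma_n$. Near the boundary of (1.2), however, the least covering number is $o(\gamma_n)$. As far as we know, its asymptotic value has not been found even for $h_n=1/n$. We find it for every sequence satisfying (1.2).

Several ideas are borrowed. Lemma 2.2 adapts Shepp's argument based on the first uncovered point, and the second moment method in this subject is due to Billard (see Kahane, 1985, Chapter 11). Locating a random front by a deterministic equation with a cutoff is an idea of Brunet and Derrida (1997). The case $b=0$ of Theorem 3.2 is an analogue of a theorem of Bramson (1978) on branching random walks. The proofs below do not depend on these results.

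The general theorem is proved in Section 2. Section 3 treats widths close to $1/n$, and Section 4 treats Lipschitz densities on the line.

## 2. The least covering number

Let $\frac14\ge h_1\ge h_2\ge\dots>0$. For widths tending to zero the bound $\frac14$ is harmless, since altering finitely many widths changes the covering numbers by a bounded amount. Let $X_1,X_2,\dots$ be independent and uniform on $\mathbb T=R/Z$, and let $\xi_j(x)$ be the indicator of $x\in[X_j,X_j+h_j]$. For an arc $J$ of length $|J|>0$, possibly the whole circle, put

$$N_n(x)=\sum_{j=1}^n\xi_j(x),\qquad m_n(J)=\min_{x\in J}N_n(x),\qquad m_n=m_n(\mathbb T).$$

For fixed $x$, the vector $\xi(x)=(\xi_1(x),\dots,\xi_n(x))$ has independent Bernoulli coordinates with means $h_j$. We omit $x$ when only this law matters. Monotonicity is meant in the wide sense, and coordinatewise on $\{0,1\}^n$. In this section $C$ denotes absolute constants. The constants in almost sure $O(\cdot)$ statements may be random.

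Let $q_n=\prod_{j\le n}(1-h_j)$ and define

$$\varepsilon_0=1,\qquad \varepsilon_n=(1-h_n)\varepsilon_{n-1}+\frac{h_n}{n},\qquad \Lambda_n=\frac{\varepsilon_n}{q_n}. \tag{2.1}$$

Comparing increments, we see that

$$\Lambda_n=1+\sum_{j=1}^n\frac{h_j}{jq_j}=\sum_{m=1}^\infty\frac1{m(m+1)\,q_{m\wedge n}}. \tag{2.2}$$

Hence $1/n\le\varepsilon_n\le\varepsilon_{n-1}$ and $\Lambda_{n-1}\le\Lambda_n\le\frac43\Lambda_{n-1}$. Also, $\Lambda_n\to\infty$ if and only if (1.2) holds. This is clear when $\sum h_j^2<\infty$. Otherwise $h_m>m^{-2/3}$ infinitely often, and both conditions hold.

Put $k_0=0$, and let $F_0(k)$ be 1 for $k\ge0$ and 0 for $k<0$. For $n\ge1$ and integer $k$ define

$$\begin{aligned}
\hat F_n(k)&=(1-h_n)F_{n-1}(k)+h_nF_{n-1}(k-1),\\
k_n&=\min\{k\ge0:\ \hat F_n(k)\ge\varepsilon_n/(k+1)^2\},\\
F_n(k)&=\hat F_n(k)\,1\{k\ge k_n\}.
\end{aligned} \tag{2.3}$$

This is the usual recursion for the distribution function of $N_n$, except that very small entries are replaced by zero.

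**Theorem 2.1 :** *If (1.2) fails, then $k_n$ is bounded and $m_n(J)$ is almost surely bounded. If (1.2) holds, then $k_n\to\infty$ and, almost surely,*

$$k_n-O(1)\ \le\ m_n(J)\ \le\ k_n+O\big(\sqrt{k_n\log k_n}\,\big). \tag{2.4}$$

*In particular $m_n(J)/k_n\to1$. If in addition $\gamma_n=O(\log n)$, the last term in (2.4) can be replaced by $O(\log^2k_n)$.*

We first record some properties of (2.3). The sequence $k_n$ is increasing. Let $\tau_k=\min\{n:k_n>k\}$, $u_n(k)=F_n(k)/q_n$ and $\beta_j=h_j/(1-h_j)$. Then

$$\frac{\hat F_n(k)}{q_n}=1+\sum_{j=1}^n\beta_j\,u_{j-1}(k-1),\qquad n\le\tau_k. \tag{2.5}$$

For $n<\tau_k$ this quantity equals $u_n(k)$ and is at least $\Lambda_n/(k+1)^2$. For $n=\tau_k$ it is less than $\Lambda_n/(k+1)^2$. For $n\ge\tau_k$ we have $u_n(k)=0$.

The right side of (2.5) is at least 1, so $\tau_k=\infty$ for large $k$ if $\Lambda_n$ is bounded. It is constant from time $\tau_{k-1}$ on, so by induction every $\tau_k$ is finite if $\Lambda_n\to\infty$. This proves the assertions about $k_n$.

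Next define

$$\tilde N_0=0,\qquad \hat N_n=\tilde N_{n-1}+\xi_n,\qquad \tilde N_n=\max(\hat N_n,k_n). \tag{2.6}$$

The variables $\hat N_n$ and $\tilde N_n$ are increasing functions of $\xi$, with distribution functions $\hat F_n$ and $F_n$. By induction, $N_n\le\tilde N_n\le N_n+k_n$.

**Lemma 2.2 :** *Let $D\subset\{0,1\}^n$ have a decreasing indicator function, and let $p=P(\xi\in D)$. Then*

$$P\{\xi(x)\in D\text{ for some }x\in\mathbb T\}\le Cp/\varepsilon_n. \tag{2.7}$$

*If $1\le M<n$ is an integer and $H$ is an arc of length $1/(4M)$, then*

$$P\{\xi(x)\in D\text{ for some }x\in H\}\le\frac{12\,|H|\,p}{q_n(\Lambda_n-\Lambda_M)}\exp\Big(2\sum_{M<j\le n}h_j^2\Big). \tag{2.8}$$

*Proof :* Let $1\le M\le n$ and $H=[0,d]$, where $d=1/(4M)$. Fix $x_1<\dots<x_r$ in $H$, and let $\Omega_i$ be the event that $\xi(x_l)\notin D$ for all $l<i$. Fix $s\in D$ and $y=x_i+u$ with $0<u\le d$.

Given $\xi(x_i)=s$, the arcs are independent, and an arc with $s_j=0$ covers $y$ with probability $(u\wedge h_j)/(1-h_j)$. So the conditional probability of $\xi(y)\le s$ is at least

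$$G(u)=\prod_{j=1}^n\Big(1-\frac{u\wedge h_j}{1-h_j}\Big).$$

An arc which covers $y$ but not $x_i$ lies in $(x_i,\frac34]$, and so misses $x_1,\dots,x_i$. Redraw each such arc, conditioned to miss both $x_i$ and $y$. This can only increase the vectors $\xi(x_l)$, $l<i$, so it preserves $\Omega_i$. Therefore

$$P(\Omega_i\mid\xi(x_i)=s,\ \xi(y)\le s)\ge P(\Omega_i\mid\xi(x_i)=s).$$

Since $\xi(y)\le s$ implies $\xi(y)\in D$, summation over $s$ gives

$$P(\Omega_i,\ \xi(x_i)\in D,\ \xi(x_i+u)\in D)\ge G(u)\,P(\Omega_i,\ \xi(x_i)\in D).$$

Sum over $i$ and integrate over $0<u\le d$. The left side is then at most the expected measure of $\{y\in[0,2d]:\xi(y)\in D\}$, which is $2dp$. The set $\{x:\xi(x)\in D\}$ is open, so on refining the grid we obtain

$$P\{\xi(x)\in D\text{ for some }x\in H\}\int_0^dG(u)\,du\le2dp.$$

Let $1/(4m+4)<u\le1/(4m)$. The factors of $G(u)$ with $j\le m$ have product at least $\frac23$. Each other factor is at least $1-\beta_j\ge(1-h_j)e^{-2h_j^2}$. Hence

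$$\int_0^dG(u)\,du\ge\frac{q_n\Lambda_{n,M}}6\exp\Big(-2\sum_{M<j\le n}h_j^2\Big),\qquad \Lambda_{n,M}=\sum_{m\ge M}\frac1{m(m+1)q_{m\wedge n}}.$$

As $\Lambda_{n,M}\ge\Lambda_n-\Lambda_M$, this proves (2.8).

For (2.7), take $M$ to be the largest $j\le n$ with $h_j>j^{-2/3}$, or 1 if there is none. Then $\sum_{M<j\le n}h_j^2\le C$, and $q_M/q_m\le\exp(-M^{1/3}/2)$ for $m\le M/2$. Consequently

$$\Lambda_n-\Lambda_{n,M}\le\frac1{q_M}\Big(e^{-M^{1/3}/2}+\frac2M\Big)\le\frac C{Mq_M}\le C\Lambda_{n,M}.$$

Thus $\int_0^dG\ge\varepsilon_n/C$. Covering $\mathbb T$ by $4M$ arcs of length $d$ gives (2.7). ∎

For a function $g$ of $\xi$, write $g_j=E(g\mid\xi_1,\dots,\xi_j)$.

**Lemma 2.3 :** *Let $g\ge0$ be decreasing on $\{0,1\}^n$ and vanish when $\sum\xi_j>K$, where $K\ge0$ is an integer. Then*

$$\operatorname{var}\int_Jg(\xi(x))\,dx\le4|J|\sum_{j=1}^nh_j\min\Big(h_j,\frac{2K+2}j\Big)Eg_{j-1}^2. \tag{2.9}$$

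*Proof :* Reveal the arcs one at a time. The $j$th martingale difference of the integral is $\int_J(h_j-\xi_j(x))\Delta(x)\,dx$, where

$$\Delta(x)=g_j(\xi_1(x),\dots,\xi_{j-1}(x),0)-g_j(\xi_1(x),\dots,\xi_{j-1}(x),1).$$

We have $0\le\Delta\le\frac43g_{j-1}$, and $\Delta(x)=0$ if $N_{j-1}(x)>K$. The second moment of this difference is at most

$$\iint_{J\times J}(h_j-|x-y|)_+\,E[\Delta(x)\Delta(y)]\,dx\,dy.$$

Let $u=|x-y|\le h_j$, and note that

$$2\Delta(x)\Delta(y)\le\Delta(x)^21\{N_{j-1}(y)\le K\}+\Delta(y)^21\{N_{j-1}(x)\le K\}.$$

If $\Delta(x)>0$, at least $m=(j-1-K)_+$ of the first $j-1$ arcs miss $x$. Given which arcs miss $x$, each of them covers $y$ independently with probability at least $u$. By symmetry in $x$ and $y$,

$$E[\Delta(x)\Delta(y)]\le E\Delta^2\cdot P\{\mathrm{Bin}(m,u)\le K\}.$$

Each binomial probability has integral $1/(m+1)$ over $0<u<1$. So the integral of the last factor over $0<u<h_j$ is at most

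$$\min\Big(h_j,\frac{K+1}{m+1}\Big)\le\min\Big(h_j,\frac{2K+2}j\Big).$$

Summation over $j$ gives (2.9). ∎

For $r_1,\dots,r_n\in[0,1]$ let $R=\prod_j\{(1-r_j)\mathrm{Id}+r_jE_j\}$, where $E_j$ integrates out $\xi_j$. If $g$ is a probability density relative to the law of $\xi$, then $Rg$ is the density obtained by independently redrawing each $\xi_j$ with probability $r_j$. The operator $R$ preserves monotonicity and commutes with $g\mapsto g_j$.

The next lemma is a Bernoulli counterpart of the restricted hypercontractivity of Nourdin, Peccati and Yang (2020).

**Lemma 2.4 :** *If $g\ge0$ is decreasing and all $r_j\ge r\ge0$, then $\|Rg\|_2\le\|g\|_{2-r}$. Consequently*

$$E(Rg)^2\le(\sup g)^{1-r/2}\quad\text{if }Eg=1, \tag{2.10}$$

$$E(Rg)^2\le P(g>0)^{r/2}\,Eg^2. \tag{2.11}$$

*Proof :* Put $p=2-r$. For $n=1$ we may take $g=1+Y$ with $EY=0$. Then $EY^3\le0$, because $g$ is decreasing and $h_1\le\frac12$. The fourth derivative of $(1+y)^p$ is non-negative and $\binom p3\le0$, so Taylor's formula gives $Eg^p\ge1+\binom p2EY^2$. Hence

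$$\|g\|_p^2\ge1+(p-1)EY^2\ge1+(1-r_1)^2EY^2=\|Rg\|_2^2.$$

The general case follows by the standard induction. Let $R_1$ be the first factor of $R$. Apply the induction hypothesis to $R_1g$ with $\xi_1$ fixed, interchange the two norms by Minkowski's inequality, and use the case $n=1$. Finally, (2.10) and (2.11) follow from Hölder's inequality, since $2/p-1\ge r/2$. ∎

**Lemma 2.5 :** *Let $k\ge\max(k_n,3)$ be an integer, and let $\log k\le L\le k$. Then*

$$P\{m_n(J)>k+C\sqrt{kL}\,\}\le Ce^{-2L}/|J|. \tag{2.12}$$

*If $\gamma_j\le\kappa\log(j+1)$ for all $j$, then $C\sqrt{kL}$ can be replaced by $C_\kappa L\log k$.*

*Proof :* We start from the law of $\xi$ given $\tilde N_n=k_n$. We then redraw some coordinates, which raises the count only slightly but makes the variance in Lemma 2.3 small.

*(i) The initial law.* Let $g=1\{\tilde N_n\le k_n\}/F_n(k_n)$, and let $Q$ be the law with density $g$. The function $g$ is decreasing and vanishes when $N_n>k$. Moreover $g_j$ is a decreasing function of $\tilde N_j$ with mean 1, and $\tilde N_j$ takes its least value $k_j$ with probability $F_j(k_j)$. Hence

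$$g_j\le M_j:=1/F_j(k_j)\le(k+1)^2\max(j,1). \tag{2.13}$$

Fix $i\le k$, and consider the indices $l<n$ with $k_l=i$, if there are any. Let $l'$ be the last of them. By (2.5), $u_l(i)$ is the same for all these indices, and so is at least $\Lambda_{l'}/(i+1)^2$. By (2.2), the sum of $h_{l+1}M_l/(l+1)$ over them is at most $(i+1)^2\Lambda_{l'+1}/\Lambda_{l'}$. Summing over $i$, we get

$$\sum_{j=1}^n\frac{h_j}jM_{j-1}\le2(k+1)^3. \tag{2.14}$$

*(ii) Redrawing.* Let $n_1$ be the first $j\le n$ with $\gamma_j\ge34k$, or $n$ if there is none. Thus $\gamma_{n_1}\le35k$. Let $n_0=\min(n_1,\lfloor e^{16L}\rfloor)$. Put $r_1=1$ and

$$r_j=\min\Big\{1,\max\Big(\frac{16L}{\log j},\frac Lk\Big)\Big\}\quad(1<j\le n_1),\qquad r_j=0\quad(j>n_1).$$

The sequence $r_j$ is decreasing, and $Rg$ does not depend on $\xi_1,\dots,\xi_{n_0}$.

For $n_0<j\le n_1$, (2.10) with $r=16L/\log j$ gives

$$E(Rg_{j-1})^2\le(k+1)^2je^{-8L}.$$

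For $n_1<j\le n$, the function $g_{j-1}$ vanishes outside $\{N_{n_1}\le k\}$. This event has probability at most $2^ke^{-\gamma_{n_1}/2}\le e^{-16k}$. Apply (2.11) with $r=L/k$ to the first $n_1$ coordinates, holding the others fixed. We get

$$E(Rg_{j-1})^2\le e^{-8L}Eg_{j-1}^2\le e^{-8L}M_{j-1}.$$

Together with (2.14), these bounds yield

$$\sum_{n_0<j\le n}\frac{h_j}jE(Rg_{j-1})^2\le Ck^3e^{-8L}. \tag{2.15}$$

*(iii) The increase in the mean.* Let $d_j=\gamma_j-E_QN_j$. For $t>0$, Jensen's inequality and (2.13) give

$$e^{td_j}\le M_jEe^{t(\gamma_j-N_j)}\le M_je^{t^2\gamma_j/2}.$$

Hence $d_j\le(2\gamma_j\log M_j)^{1/2}$. Also $d_j\le\gamma_j$.

Let $\mu$ be the mean of $N_n$ under the density $Rg$, and let $j(v)$ be the last index with $r_j>v$. Then

$$\mu=E_QN_n+\sum_jr_j(h_j-E_Q\xi_j)\le k+\int_0^1d_{j(v)}\,dv.$$

For $v>L/k$ we have $\log j(v)\le16L/v$, and so $\log M_{j(v)}\le20L/v$. Therefore

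$$\mu\le k+35L+\int_{L/k}^1\Big(\frac{40L\,\gamma_{j(v)}}v\Big)^{1/2}dv\le k+C\sqrt{kL}. \tag{2.16}$$

Under the additional hypothesis $\gamma_{j(v)}\le C_\kappa L/v$, and the same integral gives $\mu\le k+C_\kappa L\log k$.

*(iv) Choice of a point.* Under the density $Rg$, the count $N_n-N_{n_0}$ has mean $\mu-\gamma_{n_0}$. Put

$$K=\lceil\mu-\gamma_{n_0}\rceil\le Ck,\qquad g^*=(Rg)\,1\{N_n-N_{n_0}\le K\}.$$

Markov's inequality gives $Eg^*\ge1/(K+1)$. The function $g^*$ is decreasing and depends only on the coordinates after $n_0$. Apply Lemma 2.3 to the corresponding arcs. We have $g^*_{j-1}\le Rg_{j-1}$ and

$$\min\Big(h_j,\frac{2K+2}{j-n_0}\Big)\le\frac{Ck}j,\qquad j>n_0,$$

where for $j<2n_0$ we use $h_j\le\gamma_{n_0}/n_0$. By (2.15) and Chebyshev's inequality,

$$P\Big\{\int_Jg^*(\xi(x))\,dx=0\Big\}\le\frac{Ck^6e^{-8L}}{|J|}\le\frac{Ce^{-2L}}{|J|}.$$

Outside this event choose $x^*\in J$ with $N_n(x^*)-N_{n_0}(x^*)\le K$, using only the arcs after $n_0$. The first $n_0$ arcs are independent of $x^*$. By Bernstein's inequality, except with probability $e^{-2L}$,

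$$N_n(x^*)\le K+\gamma_{n_0}+C\big(\sqrt{\gamma_{n_0}L}+L\big).$$

Here $K+\gamma_{n_0}\le\mu+1$ and $\gamma_{n_0}\le35k$. Under the additional hypothesis, $\gamma_{n_0}\le C_\kappa L$. Both assertions now follow from (iii). ∎

*Proof of Theorem 2.1 :* If $k_n$ is bounded, Lemma 2.5 with $L=\log k$ gives $P\{\sup_nm_n(J)>Ck\}\le Ck^{-2}/|J|$ for all large $k$. So $m_n(J)$ is almost surely bounded.

Suppose that $k_n\to\infty$. Apply Lemma 2.5 with $n=\tau_k-1$ and $L=\log k$, and use the Borel–Cantelli lemma. Since $m_n(J)\le m_{\tau_k-1}(J)$ when $k_n=k$, both upper bounds follow.

For the lower bound, (2.7) and the definition of $\tau_k$ give

$$P\{\hat N_{\tau_k}(x)\le k\text{ for some }x\}\le C/(k+1)^2.$$

Almost surely only finitely many of these events occur. If $\hat N_n(x)=k<k_n$, then $k\ge k_{n-1}$, so $n=\tau_k$. Hence there is a finite random $n^*$ such that $\tilde N_n(x)=\hat N_n(x)$ for all $x$ and all $n>n^*$. From then on $\tilde N_n(x)-N_n(x)$ does not change, and

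$$N_n(x)\ge\tilde N_n(x)-k_{n^*}\ge k_n-k_{n^*}.\qquad∎$$

## 3. Windows of critical order

We now solve the recursion near the boundary of (1.2). Let $\log^*n$ be the number of times the logarithm must be applied to $n$ to obtain a value at most 1. Consider the condition

$$\gamma_n=\log n+b\log\log n+O(1). \tag{3.1}$$

It holds if $h_n=1/n+b/(n\log n)$ for large $n$. Under (3.1), condition (1.2) is equivalent to $b\ge-1$. For $b>-1$ put $\theta=(2+b)/(1+b)$.

**Theorem 3.1 :** *(i) If (3.1) holds with $b>-1$, then $k_n=\log\log\log n/\log\theta+O(1)$.*

*(ii) If (3.1) holds with $b=-1$, then $k_n=\log^*n+O(1)$.*

*(iii) If $\gamma_n=\log n+b(\log n)^\eta+O(1)$ with $b>0$ and $0<\eta<1$, then*

$$k_n\sim\frac{b(\log n)^\eta}{(1-\eta)\log\log n}.$$

*Proof :* For $n<\tau_k$, (2.5) and the remarks after it give

$$\max\Big\{1,\frac{\Lambda_n}{(k+1)^2}\Big\}\le u_n(k)\le\frac{\Lambda_{\tau_k}}{(k+1)^2}.$$

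Insert these bounds in (2.5) at level $k+1$, at the times $\tau_{k+1}$ and $\tau_{k+1}-1$. We get

$$\sum_{j\le\tau_k}h_j\Lambda_{j-1}\le\Lambda_{\tau_{k+1}}\le C(1+\gamma_{\tau_k})\Lambda_{\tau_k}. \tag{3.2}$$

In all three cases $nh_n\le2(\gamma_n-\gamma_{\lfloor n/2\rfloor})=O(1)$, so $q_n\asymp e^{-\gamma_n}$. Write $t_k=\log\tau_k$, which tends to infinity.

Under (3.1), formula (2.2) gives

$$\Lambda_n\asymp(\log n)^{1+b}\quad(b>-1),\qquad\Lambda_n\asymp\log\log n\quad(b=-1). \tag{3.3}$$

Keeping only $j>\sqrt{\tau_k}$ on the left of (3.2), we find that $\Lambda_{\tau_{k+1}}\asymp t_k\Lambda_{\tau_k}$.

For $b>-1$ this says that $\log t_{k+1}=\theta\log t_k+O(1)$. Hence $\log t_k\asymp\theta^k$, which proves (i).

For $b=-1$ it says that $\log t_{k+1}\asymp t_k\log t_k$. For large $k$, therefore, $t_{k+1}\ge e^{t_k}$ and $t_{k+1}^2\le e^{t_k^2}$. Hence $\log^*t_k=k+O(1)$, which proves (ii).

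In case (iii), $\Lambda_n\asymp t^{1-\eta}\exp(bt^\eta)$ with $t=\log n$. Put $z_k=\log\Lambda_{\tau_k}$, so that $z_k\sim bt_k^\eta$. Keeping only $\log j\ge t_k-t_k^{1-\eta}$ on the left of (3.2), we get

$$z_{k+1}-z_k\ge(1-\eta)\log t_k-O(1).$$

Thus $z_k\ge k$ eventually, and then $z_k\ge(\eta^{-1}-1-o(1))\,k\log k$.

In the other direction, iteration of (2.5) gives, for large $k$,

$$u_{\tau_k-1}(k)\le\sum_{i\le k}\frac{(2t_k)^i}{i!}\le\Big(\frac{2et_k}k\Big)^k.$$

Hence $z_k\le k\log(t_k/k)+O(k)$. Since $\log t_k=\eta^{-1}\log z_k+O(1)$, it follows first that $\log z_k\sim\log k$, and then that $z_k\sim(\eta^{-1}-1)k\log k$. So $bt_k^\eta\sim(1-\eta)k\log t_k$, and (iii) follows on inversion. ∎

Under (3.1) the random error can be described more closely. Let $T_k=\min\{n:m_n>k\}$ be the number of arcs needed to cover the circle $k+1$ times.

**Theorem 3.2 :** *If (3.1) holds with $b>-1$, there is a non-degenerate random variable $W$, with $0<W<\infty$, such that almost surely $\theta^{-k}\log\log T_k\to W$. Consequently*

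$$m_n=\Big\lceil\frac{\log\log\log n-\log W}{\log\theta}+o(1)\Big\rceil. \tag{3.4}$$

*If (3.1) holds with $b=-1$, then $m_n=\log^*n+O(1)$ almost surely.*

*Proof :* Constants may now depend on the widths. Put

$$U^k_n=\frac{|\{x:N_n(x)\le k\}|}{q_n},\qquad A_n^k=1+\sum_{j=1}^n\beta_jU_{j-1}^{k-1}.$$

Then $U_n^k>0$ exactly when $n<T_k$. So $A_n^k$ has a constant value $a_k$ for $n\ge T_{k-1}$, and $a_k$ increases with $k$.

The $n$th arc removes from $\{N_{n-1}\le k\}$ a set of measure at most $h_n$. The conditional mean of this measure is $h_n|\{N_{n-1}=k\}|$. It follows that $U^k-A^k$ is a martingale. Since $nh_n$ is bounded, its $n$th increment has conditional variance at most

$$h_n^2q_{n-1}U^k_{n-1}/q_n^2\le C(\Lambda_n-\Lambda_{n-1})U^k_{n-1}.$$

For $k\ge1$ and $i\ge0$, let $v=(k+i)^3$ and $\sigma=\inf\{n:A^k_{n+1}>2^{i+1}\}$. This is a stopping time, and

$$EU^k_{n\wedge\sigma}\le2^{i+1},\qquad E(U^k_{n\wedge\sigma}-A^k_{n\wedge\sigma})^2\le C2^i\Lambda_n.$$

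By Doob's inequalities, except with probability $C/v$, the following hold for all $n\le\sigma$:

$$U_n^k\le2^iv,\qquad\text{and}\qquad|U_n^k-A_n^k|\le2^{i-1}\ \text{ whenever }\Lambda_n\le2^i/v.$$

The exceptional probabilities are summable over the pairs $(k,i)$. So for all large $k$ we may use the $i$ with $2^i\le a_k<2^{i+1}$, for which $\sigma=\infty$.

Let $\nu_k$ be the last $n$ with $\Lambda_n\le2^i/v$, or 0 if there is none. Write $x_k=\log a_k$ and $e_k=k+\log(1+x_k)$. Almost surely, for large $k$,

$$\log\sup_nU_n^k\le x_k+O(e_k),\qquad\log\Lambda_{\nu_k}=x_k+O(e_k), \tag{3.5}$$

$$U_n^k\ge a_k/2\qquad(T_{k-1}\le n\le\nu_k). \tag{3.6}$$

In particular $T_k>\nu_k$.

To bound $T_k$ from above, condition on the arcs up to the time $s=T_{k-1}$. The set $\{N_s\le k\}=\{N_s=k\}$ has at most $s$ components. It can therefore be covered by at most $4s^3q_sU_s^k+s$ arcs of length $1/(4s^3)$. Apply (2.8) to each of them, with $M=s^3$ and $D=\{\xi_j=0\text{ for }s<j\le n\}$. Since $s^{-2}/q_s$ is bounded, the conditional probability of $T_k>n$ is at most

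$$\frac{C(1+U_s^k)}{\Lambda_n-\Lambda_{s^3}},\qquad n>s^3.$$

Take the first $n$ for which the denominator exceeds $k^2(1+U_s^k)$. By (3.3), $\Lambda_{s^3}\le C\Lambda_s$. The Borel–Cantelli lemma thus gives, for large $k$,

$$\Lambda_{T_k}\le C\Lambda_{T_{k-1}}+Ck^2\sup_nU_n^k.$$

Iterate this inequality, using (3.5) and the monotonicity of $x_k$ and $e_k$. Together with $T_k>\nu_k$, it yields

$$\log\Lambda_{T_k}=x_k+O(e_k). \tag{3.7}$$

By (3.6) and the definition of $a_{k+1}$,

$$\tfrac12a_k(\gamma_{\nu_k}-\gamma_{T_{k-1}})\le a_{k+1}\le1+\tfrac43\gamma_{T_k}\sup_nU_n^k. \tag{3.8}$$

If $k$ and $(x_k-x_{k-1})/e_k$ are sufficiently large, then (3.5) and (3.7) show that $\Lambda_{\nu_k}/\Lambda_{T_{k-1}}$ is large. In that case $\nu_k>T_{k-1}^3$, and the left side of (3.8) is at least $a_k\gamma_{\nu_k}/4$.

*The case $b>-1$.* Theorems 2.1 and 3.1, with (3.7), give $\log x_k\sim k\log\theta$. Hence $e_k=O(k)$, and $x_k-x_{k-1}\ge k^2$ infinitely often. For any sufficiently large such $k$, relations (3.3) and (3.5)–(3.8) give

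$$x_{k+1}=\theta x_k+O(k).$$

This implies $x_{k+1}-x_k\ge(k+1)^2$, so the relation holds for all large $k$. As $\sum k/x_k$ converges, $\theta^{-k}x_k$ has a positive finite limit. By (3.3) and (3.7), so has $\theta^{-k}\log\log T_k$. Formula (3.4) follows because $m_n=k$ exactly when $T_{k-1}\le n<T_k$.

To see that $W$ is not constant, choose $s$ with $\gamma_s>1$. Each of the following events has positive probability: the first $s$ arcs cover $\mathbb T$; they all lie in $(0,\frac12)$; they all lie in $(\frac12,1)$. Condition on each event in turn, using the same later arcs. The three resulting minima satisfy $m_n'\ge1+\min(m_n'',m_n''')$ for $n\ge s$. Hence $\theta W'\le\max(W'',W''')$, which is impossible if $W$ is almost surely constant.

*The case $b=-1$.* Theorems 2.1 and 3.1 now give $\log^*x_k\sim k$. Hence $e_k=o(x_k)$, and $x_k\ge2x_{k-1}$ infinitely often. For any sufficiently large such $k$, relations (3.3), (3.5) and (3.8) give

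$$x_{k+1}\ge\log\gamma_{\nu_k}\ge\Lambda_{\nu_k}/C\ge e^{x_k/2}\ge2x_k.$$

These inequalities therefore hold for all large $k$. It follows that $x_{k+1}/4\ge e^{x_k/4}$ eventually, and so $\log^*T_k\ge k-O(1)$. Thus $m_n\le\log^*n+O(1)$. The reverse inequality is contained in Theorems 2.1 and 3.1. ∎

## 4. Lipschitz densities

We return to the estimator (1.1) on the line, with $\delta_t=t^{-1}\chi_{[0,t]}$, $h_n\downarrow0$ and $\gamma_n\to\infty$. Let the observations be independent, with a density $f$ which is Lipschitz of order $\lambda$, $0<\lambda\le1$. Put $B_n=\sum_{j\le n}h_j^{1+\lambda}$, so that the bias of $f_n$ is $O(B_n/\gamma_n)$.

**Theorem 4.1 :** *Let $I$ be a compact interval of positive length with $c=\min_If>0$. Let $k_n$ be computed by (2.1) and (2.3) from the widths $\min(ch_j,\frac14)$. Then almost surely*

$$\gamma_n\min_{x\in I}f_n(x)=k_n+O\big(\sqrt{k_n\log\gamma_n}+\log\gamma_n+B_n\big). \tag{4.1}$$

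*Moreover $\min_If_n\sim k_n/\gamma_n$ almost surely in each of the following cases:*

*(a) $k_n/\log\gamma_n\to\infty$;*

*(b) $f=c$ on a subinterval of $I$ of positive length, and $\sum n^{-2}e^{c\gamma_n}=\infty$.*

*Proof :* By a change of scale take $c=1$. Then $|I|<1$. Let $I^*$ be an interval of length 1 containing $I$ in its interior, and let $Y_1,Y_2,\dots$ be independent and uniform on $I^*$. With probability $\min(f(Y_j),1)$ put $X_j=Y_j$. Otherwise draw $X_j$ from the density proportional to $(f-\chi_{I^*})_+$, and say that $Y_j$ has been replaced. The $X_j$ are independent with density $f$.

Regard $I^*$ as a circle and apply Section 2 to the $Y_j$. Apart from finitely many $j$, which we may ignore, the $j$th arc covers a point $x\in I$ exactly when $Y_j\in[x-h_j,x]$.

A replaced $Y_j$ lies outside $I$. Its arc can meet $I$ only if $Y_j$ is within $h_j$ of the left end of $I$. The probability of such a replacement is $O(h_j^{1+\lambda})$, so almost surely there are $O(B_n)$ of them up to time $n$. By Theorem 2.1,

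$$\gamma_n\min_If_n\ge k_n-O(B_n). \tag{4.2}$$

For the upper bound put $V_n=k_n+\lceil\gamma_n\rceil$. Since $m_n\le\gamma_n$, Theorem 2.1 shows that $V_n=O(\gamma_n)$. For each large value $V$ of this increasing sequence, take the last $n$ with $V_n=V$. Choose an interval $J\subset I$ of length $V^{-1/\lambda}$ containing a point where $f=1$. Apply Lemma 2.5 with $L=(1+1/\lambda)\log V$ and $k=k_n+\lceil L\rceil$. Except with probability $O(V^{-2})$, we obtain a point $x^*\in J$, determined by the $Y_j$, which lies in at most $k_n+O(\sqrt{k_nL}+L)$ of their first $n$ arcs.

Given the $Y_j$, the number of replacements whose intervals contain $x^*$ is a sum of independent indicators. Its mean is

$$O\Big(\sum_{j\le n}h_j(|J|+h_j)^\lambda\Big)=O(B_n).$$

By the exponential Markov inequality, this number is $O(B_n+L)$ except with probability $e^{-2L}$. Now apply the Borel–Cantelli lemma over $V$. While $V_n$ is constant, $k_n$ is constant, $B_n$ varies by a bounded amount, and $\gamma_n\min_If_n$ increases. So the bound extends to all large $n$, which proves (4.1).

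Next we show that $B_n=o(k_n)$ whenever $k_n\to\infty$. With $k=k_n$ and $j\le n$, we have in the circular model

$$\frac1{j(k+1)^2}\le F_j(k)\le P(N_j\le k)\le2^ke^{-\gamma_j/2}.$$

Thus $jh_j\le\gamma_j=O(k+\log j)$. The terms of $B_n$ with $j>k^{2/\lambda}$ therefore have a bounded sum. The remaining widths have sum $O(k)$, so they contribute $o(k)$ because $h_j\to0$.

Case (a) now follows from (4.1). In case (b), fix a closed interval $J\subset I$ of positive length in the interior of the set where $f=1$. Only finitely many replacements can affect $J$. Theorem 2.1 gives $\gamma_n\min_If_n\le k_n+o(k_n)$, and (4.2) gives the matching lower bound. ∎

*Example :* Let $f$ be Lipschitz with $\min_If=1$, and suppose that this value is taken throughout a subinterval of $I$. For $h_n=1/n$ the estimator is strongly consistent at each fixed point. Nevertheless, by Theorems 3.1 and 4.1,

$$\min_{x\in I}f_n(x)\sim\frac{\log\log\log n}{\log2\,\cdot\,\log n}\quad\text{almost surely}.$$

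If instead $h_n=1/n-1/(n\log n)$ for large $n$, then $\min_If_n\sim\log^*n/\log n$ almost surely.

## References

ANTTILA, R. and MYLLYOJA, M. (2026): Dvoretzky covering problem for general measures. arXiv:2601.11470.

BARRAL, J. and FAN, A. H. (2005): Covering numbers of different points in Dvoretzky covering. *Bull. Sci. Math.*, **129**, 275–317.

BRAMSON, M. (1978): Minimal displacement of branching random walk. *Z. Wahrsch. Verw. Gebiete*, **45**, 89–108.

BRUNET, E. and DERRIDA, B. (1997): Shift in the velocity of a front due to a cutoff. *Phys. Rev. E*, **56**, 2597–2604.

DEHEUVELS, P. (1974): Estimation séquentielle de la densité. Doctoral thesis, Université de Paris VI.

DVORETZKY, A. (1956): On covering a circle by randomly placed arcs. *Proc. Nat. Acad. Sci. U.S.A.*, **42**, 199–203.

FAN, A. H. (2002): How many intervals cover a point in Dvoretzky covering? *Israel J. Math.*, **131**, 157–184.

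FAN, A. H. and KAHANE, J.-P. (1993): Rareté des intervalles recouvrant un point dans un recouvrement aléatoire. *Ann. Inst. H. Poincaré Probab. Statist.*, **29**, 453–466.

KAHANE, J.-P. (1985): *Some Random Series of Functions*, 2nd edition, Cambridge University Press.

NOURDIN, I., PECCATI, G. and YANG, X. (2020): Restricted hypercontractivity on the Poisson space. *Proc. Amer. Math. Soc.*, **148**, 3617–3632.

PRAKASA RAO, B. L. S. (1979): Sequential nonparametric estimation of density via delta-sequences. *Sankhyā*, Ser. A, **41**, 82–94.

SHEPP, L. A. (1972): Covering the circle with random arcs. *Israel J. Math.*, **11**, 328–345.

YAMATO, H. (1972): Sequential estimation of a continuous probability density function and mode. *Bull. Math. Statist.*, **14**.

ZHOU, Y. (2026): The higher-dimensional Shepp problem: an exact criterion for random ball coverings of tori. arXiv:2609.02156.
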